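\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\AAA}{\mathcal A}
\newcommand{\MMM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\Nature}{\operatorname{Nature}}
\newcommand{\SideInfo}{\operatorname{SideInfo}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}

\title{A Short Proof that Averages Resist Reconstruction\\ under the Tardos Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

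\begin{document}
\maketitle

\begin{abstract}
\noindent Kaplan, Mansour, Nissim and Stemmer showed that the exact average of $n$ rows in $\{0,1\}^d$ resists reconstruction under the Tardos prior, even though it is open to fingerprinting attacks. We give a simpler proof. For $d\geq\Omega(n)$, which is as far as the original argument reaches, our proof is one paragraph long. A second argument, of little more than a page, covers the whole stated range $d\geq\Omega(\log\frac{n}{\delta})$. It gives the theorem as stated for every constant $\eps>0$, and for $\eps=0$ once the Hamming radius is rounded up to an integer. A counterexample shows that this rounding cannot be omitted. We also reprove the companion result on side-information by a single chain of inequalities.
\end{abstract}

\section{Introduction}

\citet{Tardos03} constructed fingerprinting codes from random binary matrices with random column biases. Such matrices have become the standard hard instances in data privacy, because accurate column averages allow an attacker to test whether a given row is in the dataset \citep{BUV18,DSSUV15,Attias24}. \citet{KMNS26} showed that the same averages do not allow the attacker to {\em produce} a row.

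Their setting is as follows. Biases $p_1,\dots,p_d$ are drawn independently and uniformly from $[0,1]$. A population of $N$ rows is drawn independently from $\Ber(p)$, the product distribution with these biases. The dataset $S$ and a baseline dataset $T$ are two independent uniform choices of $n$ out of the $N$ rows. The attacker sees the average $y$ of the rows of $S$ and outputs $z\in\{0,1\}^d$. Write $\dist(z,S)=\min_{x\in S}\Ham(x,z)$. Security means that every attacker satisfies
\begin{equation}\label{eq:main}
\Pr[\dist(z,S)\leq\gamma d]\;\leq\; e^{\eps}\cdot\Pr[\dist(z,T)\leq\hat\gamma d]+\delta,
\end{equation}
where $\hat\gamma$ is barely larger than $\gamma$. The central result of \citet[Lemma~3.7]{KMNS26}\footnote{Statement numbers, and our comments on the proofs, refer to the arXiv version of May 2025.} is that one can take
$$
\hat\gamma=(1+O(\Delta))\,\gamma,\qquad\text{where}\qquad \Delta=\sqrt{\ln(d/\delta)/n}.
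$$
Each side of~(\ref{eq:main}) concerns a union of $n$ dependent events, and most of the original proof is spent on comparing these two unions. This leads to our question.

\begin{tcolorbox}[boxrule=1pt]
\begin{center}
Can the security of the exact average be proved by looking at {\em one row at a time}?
\end{center}
\end{tcolorbox}

We show that it can. The original statement leaves $\eps$ unspecified, so we restate it, under the same hypotheses, with $\eps$ made explicit.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,\frac12]$, let $N\geq10n$, $n\geq\Omega(\log\frac1\delta)$ and $d\geq\Omega(\log\frac n\delta)$, and let $\gamma\in[0,1]$. Every attacker satisfies Inequality~(\ref{eq:main}) in each of the following cases.
\begin{enumerate}
\item[(a)] $\eps=0$, and $\hat\gamma$ is $(1+O(\Delta))\gamma$ rounded up to a multiple of $1/d$. No rounding is needed if $d\geq\Omega(1/\Delta)$.
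\item[(b)] $\eps\in(0,1]$ and $\hat\gamma=(1+O(\Delta/\eps))\gamma$, with no rounding.
\end{enumerate}
\end{theorem}

The one remaining reading of the original statement is $\eps=0$ with no rounding and $d=o(1/\Delta)$. That reading is false (Observation~\ref{obs:round}).

We also reprove the two other positive results of \citet{KMNS26}: their Lemma~3.5 on near-exact reconstruction (our Lemma~\ref{lem:small}), and their Lemma~4.8 on side-information (our Lemma~\ref{lem:side}). None of their results is used as a black box.

\subsection{The existing proof and related work}

Inequality~(\ref{eq:main}) is a Bayesian form of the Narcissus resiliency of \citet{Cohen25}. What the attacker knows matters here: \citet{LD26} turn membership inference into reconstruction in a model where the attacker designs the data distribution.

The only earlier proof of~(\ref{eq:main}) that we know is the original one. It splits $S\cup T$ into three blocks, conditions on the column sums of each, and pairs the unshared rows of $S$ with those of $T$. It then needs the two distances from $z$ in every pair to agree up to $O(\Delta d)$ (the event $G_2$ there). Hoeffding's inequality bounds the failure probability of a pair by $\exp(-\Theta(\Delta^2d))$, and this is $O(\delta/n)$ only when $d\geq\Omega(n)$. So that argument establishes the theorem for $d\geq\Omega(n)$, although it is stated for $d\geq\Omega(\log\frac n\delta)$.

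\subsection{Warmup: In high dimension, any row of $T$ will do}

For $d\geq\Omega(n)$, no blocks or pairs are needed. The attacker's output is almost as close to the {\em first} row of $T$ as it is to the {\em nearest} row of $S$.

\begin{lemma}\label{lem:warm}
For all $N\geq n$, all $d$ and every attacker, with probability at least $1-\delta$,
$$\dist(z,T)\leq\dist(z,S)+d/n+\sqrt{2d\ln(4n/\delta)}.$$
\end{lemma}

\begin{proof}
Condition on $y$, on $z$, and on the positions of $S$ and $T$ in the population. The columns remain independent, so every row has independent bits. By symmetry, bit $j$ of a row of $S$ has bias $y_j$. The first row $t$ of $T$ is either a row of $S$, or else its bit $j$ has bias
$$
\frac{\int_0^1\theta^{\,ny_j+1}(1-\theta)^{n-ny_j}\,d\theta}{\int_0^1\theta^{\,ny_j}(1-\theta)^{n-ny_j}\,d\theta}=\frac{ny_j+1}{n+2}\in\Big[y_j-\frac1n,\;y_j+\frac1n\Big]
$$
(Laplace's rule of succession). So the expected distance from $z$ is $\|y-z\|_1$ for each row of $S$, and at most $\|y-z\|_1+d/n$ for $t$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all $n+1$ distances are within $\sqrt{(d/2)\ln(4n/\delta)}$ of their expectations.
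\end{proof}

For $d\geq\Omega(n)$ this gives~(\ref{eq:main}) with $\eps=0$ and $\hat\gamma=\gamma+O(\Delta)$. That suffices, because the left side of~(\ref{eq:main}) is at most $\delta$ unless $\gamma>\frac1{25}$ (Lemma~\ref{lem:small}). Lemma~\ref{lem:warm} is also sharper than the original bound: for $d\geq n^2\ln\frac n\delta$, the slack $\hat\gamma-\gamma$ drops to $O(1/n)$.

\subsection{Our proof for every dimension}

In lower dimension the distances fluctuate by more than the permitted slack, so we compare their distributions. Take $z=\vec0$, so that distance is Hamming weight. The proof, which does not use the warmup, has two steps.
\begin{enumerate}
\item {\bf Making the rows independent.} A random matrix with prescribed column sums can be obtained by adding ones to a matrix with independent rows and slightly smaller biases. Hence it suffices to compare two single rows.
\item {\bf Trading bias for radius.} In a single row, raising one bias by $\eta$ is compensated by raising the radius by $O(\eta)$. We do this $d$ times.
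\end{enumerate}

The tools are classical. The first step is the usual comparison of uniform and binomial random subsets \citep[Chapter~1]{JLR00}. The second is a hybrid argument, and it uses the extraction of fair coins from biased ones that is familiar from local limit theorems \citep{McDonald79}. From \citet{KMNS26} we keep the conditioning on column sums, the separation of shared rows, the use of ``lukewarm'' columns, and the case split at $\gamma=\frac1{25}$. They too use the rule of succession, in their treatment of side-information.

\section{Preliminaries}

We record the formal versions of the notions used above.

\begin{definition}[\citet{KMNS26}]
The {\em Tardos prior} generates a distribution $\Nature$ as follows. Draw $p\in[0,1]^d$ uniformly, and draw $N$ independent rows from $\Ber(p)$. A sample from $\Nature$ consists of the rows at $n$ distinct, uniformly chosen positions.
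\end{definition}

\begin{definition}[\citet{KMNS26}]\label{def:safe}
Draw $\Nature$ from a prior, and draw $S,T$ independently from $\Nature$. A mechanism $\MMM$ is {\em $(\eps,\delta)$-Bayesian extraction-safe} for this prior and for relations $R,\hat R$ if, for every attacker $\AAA$, the output $z\leftarrow\AAA(\MMM(S))$ satisfies
$$\Pr[R(S,z)=1]\leq e^\eps\cdot\Pr[\hat R(T,z)=1]+\delta.$$
\end{definition}

Inequality~(\ref{eq:main}) is this definition for the exact average, the Tardos prior, and the relations $R^H_\gamma,R^H_{\hat\gamma}$, where $R^H_\gamma(S,z)=1$ iff $\dist(z,S)\leq\gamma d$. The only concentration result that we cite is the following.

\begin{theorem}[\citet{Hoeffding63}]
If $X$ is a sum of $k$ independent bits and $\lambda\geq0$, then each of $\Pr[X\geq\E X+\lambda k]$ and $\Pr[X\leq\E X-\lambda k]$ is at most $e^{-2\lambda^2k}$.
\end{theorem}

\paragraph{Notations.} The {\em bias} of a bit is its probability of being $1$. A bias is {\em lukewarm} if it lies in $[\frac14,\frac34]$. For $w\in[0,1]^d$, we let $X_w$ be the Hamming weight of a sample from $\Ber(w)$. We write $S\setminus\{x\}$ for the multiset $S$ with one copy of $x$ removed. In the hypotheses $n\geq\Omega(\log\frac1\delta)$ and $d\geq\Omega(\log\frac n\delta)$, the hidden constants are absolute and sufficiently large.

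\section{Security of the exact average}

\subsection{Small radii}

For a small radius, the attacker almost never succeeds.

\begin{lemma}\label{lem:small}
For $N\geq n\geq2$, every attacker satisfies $\Pr[\dist(z,S)\leq d/25]\leq n\cdot0.93^d$.
\end{lemma}

\begin{proof}
Let $\mu_j=\min\{y_j,1-y_j\}$ be the fraction of rows of $S$ that hold the minority bit of column $j$ (with a fixed rule for ties). Two given rows disagree in this column with probability $\E[2p_j(1-p_j)]=\frac13$, and then one of them holds the minority bit. By symmetry, $\E\mu_j\geq\frac16$. Given $y$ and $z$, a fixed row $x$ of $S$ has independent bits, and bit $j$ differs from $z_j$ with probability at least $\mu_j$. As the $\mu_j$ are independent,
$$\E\big[4^{-\Ham(x,z)}\big]\leq\prod_{j=1}^d\E\big[1-\tfrac34\mu_j\big]\leq(7/8)^d.$$
Markov's inequality and a union bound over the rows give the bound $n\,(4^{1/25}\cdot\frac78)^d\leq n\cdot0.93^d$.
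\end{proof}

\subsection{All radii}

We need two claims about a single row. In both, $d\geq480$ and $\tau=2e^{-d/160}$.

\begin{claim}\label{claim:flat}
Let $X$ be a sum of independent bits, at least $d/5$ of which have lukewarm bias. Then $\Pr[X=k]\leq16\Pr[X=k']+\tau$ for all integers $k,k'$ with $|k-k'|\leq2$.
\end{claim}

\begin{claim}\label{claim:row}
Let $\eta\leq\frac1{32}$, and let $u,p\in[0,1]^d$ satisfy $u_j\leq p_j\leq u_j+2\eta$ for all $j$. Suppose that $u_j$ and $p_j$ are both lukewarm for at least $d/4$ indices $j$. Let $U$ be uniform on $(0,1)$ and independent of $X_p$. Then, for every integer $r$,
$$\Pr[X_u\leq r]\leq\Pr[X_p\leq r+32\eta d+U]+d\tau.$$
\end{claim}

The variable $U$ simply rounds the radius at random. We derive the theorem first, and then prove the claims.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:small} we may assume that $\gamma>\frac1{25}$. Set
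$$\eta=\sqrt{\ln(8d/\delta)/n},\qquad r=\lfloor\gamma d\rfloor,\qquad s=32\eta d=O(\Delta)\cdot\gamma d.$$
For part~(a) it suffices to show that
\begin{equation}\label{eq:goal}
\Pr[\dist(z,S)\leq r]\leq\Pr[\dist(z,T)\leq r+\lceil s\rceil]+\delta,
\end{equation}
since $r+\lceil s\rceil\leq\lceil\gamma d+s\rceil$, and since $\lceil s\rceil=O(s)$ when $d\geq\Omega(1/\Delta)$. We may assume that $\eta\leq\frac1{32}$, as otherwise $s>d$.

Let $S'$ and $T'$ be what remains of $S$ and $T$ after deleting the positions that they share. Each has $m$ rows, for some $m\leq n$. Condition on $p$, the positions, the shared rows, the column sums $a_1,\dots,a_d$ of $S'$, and the attacker's coins. This fixes $z$. The rows of $T'$ are still independent samples from $\Ber(p)$, and the columns of $S'$ are independent and uniform subject to their sums. We may restrict attention to outcomes in which
\begin{equation}\label{eq:typical}
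m\geq n/2,\qquad |a_j/m-p_j|\leq\eta\ \text{ for all }j,\qquad p_j\in[\tfrac13,\tfrac23]\ \text{ for at least $d/4$ indices }j.
\end{equation}
Indeed, (\ref{eq:typical}) fails with probability at most $2^n10^{-n/2}+2de^{-n\eta^2}+e^{-d/72}\leq\delta/2$. The first term is a union bound over sets of $\lceil n/2\rceil$ shared positions, and the other two come from Hoeffding's inequality.

Complementing the columns where $z_j=1$ preserves~(\ref{eq:typical}), so assume that $z=\vec0$. If a shared row has weight at most $r$, then the events on both sides of~(\ref{eq:goal}) occur. So assume that no shared row does.

Let $u_j=\max\{p_j-2\eta,0\}$, and let $Q$ consist of $m$ independent rows from $\Ber(u)$. For each $j$, either $u_j=0$ or $a_j\geq m(u_j+\eta)$. So, except with probability $de^{-n\eta^2}=\delta/8$, every column $j$ of $Q$ has sum at most $a_j$. On this event, turn uniformly chosen zeros into ones until each column $j$ has sum $a_j$. By symmetry the result is distributed as $S'$, and no row has lost weight. Hence, under our conditioning,
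\begin{equation}\label{eq:rows}
\Pr[\dist(z,S)\leq r]\leq\psi\big(\Pr[X_u\leq r]\big)+\delta/8,
\qquad
\Pr[\dist(z,T)\leq r']\geq\psi\big(\Pr[X_p\leq r']\big),
\end{equation}
for every $r'$, where $\psi(\alpha)=1-(1-\min\{\alpha,1\})^m$. By~(\ref{eq:typical}) and $2\eta\leq\frac1{16}$, Claim~\ref{claim:row} applies, and it gives
$$\Pr[X_u\leq r]\leq\Pr[X_p\leq r+\lceil s\rceil]+d\tau.$$
The function $\psi$ is nondecreasing and $n$-Lipschitz, and $n(d+1)\tau\leq\delta/8$ by the hypothesis on $d$. Substituting in~(\ref{eq:rows}) and averaging over the conditioning proves~(\ref{eq:goal}).

For part~(b), if $s\geq\eps/16$ then $\lceil s\rceil\leq17s/\eps$, and~(\ref{eq:goal}) suffices. Otherwise, Claims~\ref{claim:row} and~\ref{claim:flat} give
$$\Pr[X_u\leq r]\leq\Pr[X_p\leq r]+s\Pr[X_p=r+1]+d\tau\leq e^\eps\Pr[X_p\leq r]+(d+1)\tau.$$
Since $\psi$ is concave and $\psi(0)=0$, we have $\psi(e^\eps\alpha)\leq e^\eps\psi(\alpha)$. We conclude as before, using~(\ref{eq:rows}) with $r'=r$.
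\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:flat}]
Generate each bit of lukewarm bias $w$ by tossing, with equal probabilities, either a fair coin or a coin of bias $2w-\frac12$. Except with probability $e^{-d/40}$, the number $g$ of fair coins is at least $d/20\geq24$. Given everything but the outcomes of these $g$ coins, $X$ is a shifted $\Bin(g,\frac12)$. A value of this binomial outside $[\frac g4,\frac{3g}4]$ has mass at most $e^{-g/8}\leq e^{-d/160}$. Starting from a value inside, each of two unit steps divides the mass by at most $\frac{3g/4+2}{g/4-1}\leq4$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:row}]
Start from $\Pr[X_u\leq r]=\Pr[X_u-U\leq r]$. For $j=1,\dots,d$ in turn, raise the bias of bit $j$ from $u_j$ to $p_j$, and then raise the current threshold $t$ to $t+32\eta$. It suffices to show that each round lowers the probability by at most $\tau$.

Let $X$ be the sum of the other $d-1$ bits. The density of $X-U$ at $x$ is $\Pr[X=\lceil x\rceil]$. Let $f_{\max}$ and $f_{\min}$ be its extreme values on $[t-1,t+1]$. Raising the bias loses
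$$(p_j-u_j)\cdot\Pr[t-1<X-U\leq t]\leq2\eta f_{\max}.$$
Raising the threshold gains at least $32\eta f_{\min}$, whichever value bit $j$ takes, because $32\eta\leq1$. Finally, $f_{\max}\leq16f_{\min}+\tau$ by Claim~\ref{claim:flat}, since $d/4-1\geq d/5$.
\end{proof}

\subsection{The rounding cannot be omitted}

The following example plays no role in the proofs. It explains the form of Theorem~\ref{thm:main}(a).

\begin{observation}\label{obs:round}
For $N\geq10n$ and every $d$, there are an attacker and an integer $0\leq r<d$ such that
$$\Pr[\dist(z,S)\leq r]-\Pr[\dist(z,T)\leq r]\geq\frac{0.9}{d(n+1)(n+2)}.$$
\end{observation}

\begin{proof}
The output $\vec0$ has the same expected distance from $S$ and from $T$. Let the attacker switch from $\vec0$ to $(1,0,\dots,0)$ exactly when $y_1=1$. A switch reduces the distance from $S$ by exactly $1$, and reduces the distance from $T$ by at most $1$.

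Let $t$ be the first row of $T$ that has minimum weight on columns $2,\dots,d$. If its first bit $t_1$ is $0$, then a switch does not reduce the distance from $T$ at all. The position of $t$ is independent of column $1$ and of the positions of $S$. Therefore
$$\E[\dist(z,T)-\dist(z,S)]\geq\Pr[y_1=1,\ t_1=0]=\Big(1-\frac nN\Big)\int_0^1\theta^n(1-\theta)\,d\theta\geq\frac{0.9}{(n+1)(n+2)}.$$
The left side is the sum, over $r=0,\dots,d-1$, of the differences in the statement.
\end{proof}

Now let $n\to\infty$ with $\delta=n^{-4}$ and $\log n\ll d\ll\sqrt{n/\log n}$, and take $\gamma=r/d$. The hypotheses of Theorem~\ref{thm:main} hold. Since $\Delta d\to0$, the radius $(1+O(\Delta))\gamma d$ is less than $r+1$. The attacker's advantage is $\Omega(n^{-5/2})\gg\delta$. So, without rounding, Inequality~(\ref{eq:main}) fails for $\eps=0$, whatever the hidden constants are.

\section{Security of the noisy average with side-information}

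Now the attacker also receives arbitrary side-information $K\leftarrow\SideInfo(\Nature,S)$. A recovered row counts only if $K$ did not already reveal too much about it.

\begin{definition}[\citet{KMNS26}]
Let $v$ be a uniformly chosen row of $S$, and let $S^-=S\setminus\{v\}$. For fixed values $x,\hat K,\hat S$, define the {\em surprisals}
$$h(x|\hat S)=-\log\Pr[v=x\mid S^-=\hat S],\qquad h(x|\hat K,\hat S)=-\log\Pr[v=x\mid K=\hat K,\ S^-=\hat S].$$
An output $z\leftarrow\AAA(\MMM(S),K)$ is {\em $\xi$-successful} if $z\in S$ and $h(z|K,S\setminus\{z\})\geq\xi\cdot h(z|S\setminus\{z\})$. The mechanism $\MMM$ is {\em $(\eps,\delta,\xi)$-Bayesian extraction-safe} if, for all $\AAA$ and $\SideInfo$, the probability of $\xi$-success is at most $e^\eps\Pr[z\in T]+\delta$, where $T$ is drawn from $\Nature$ conditioned on $K$.
\end{definition}

Let $\MMM_{\hat\eps}$ return the average of $S$ with independent $\Lap(\frac1{\hat\eps n})$ noise added to each coordinate. We use its standard differential privacy guarantee.

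\begin{theorem}[\citet{DMNS06}]\label{thm:lap}
Replacing one row of the input of $\MMM_{\hat\eps}$ changes the probability of any set of outputs by a factor of at most $e^{\hat\eps d}$.
\end{theorem}

Increasing $\xi$ only makes success harder, so it is enough to consider $\xi\leq1$.

\begin{lemma}\label{lem:side}
Let $N\geq n\geq1$, $\xi\in(0,1]$ and $0<\hat\eps\leq\xi/4$. Then $\MMM_{\hat\eps}$ is $(0,\delta,\xi)$-Bayesian extraction-safe for the Tardos prior, with $\delta=n\,e^{-\xi d/30}$.
\end{lemma}

For constant $\xi$ this is the bound $n\cdot2^{-\Omega(d)}$ at which the original proof arrives. In both proofs it becomes $2^{-\Omega(d)}$ once $d\geq\Omega(\log n)$.

Like \citet{KMNS26}, we use privacy to remove the target row from the input. This is the standard way to bound reconstruction \citep{Bhowmick18,BCH22}. The simplification is that their count of lukewarm columns and their separate lower bound on the surprisal are replaced by the identity $\E\max\{p_j,1-p_j\}=\frac34$.

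\begin{proof}[Proof of Lemma~\ref{lem:side}]
Write $q(x)=\Pr[v=x\mid S^-]$ and $q_K(x)=\Pr[v=x\mid K,S^-]$. Let $z'$ be the attacker's output when it gets the same $K$, but the mechanism is run on $S^-\cup\{\vec0\}$. Then
\begin{align*}
\Pr[z\text{ is $\xi$-successful}]
&\overset{(*1)}{\leq} n\cdot\Pr\big[z=v\text{ and }q_K(z)\leq q(z)^\xi\big]\\
&\overset{(*2)}{\leq} ne^{\hat\eps d}\cdot\Pr\big[z'=v\text{ and }q_K(z')\leq q(z')^\xi\big]\\
&\overset{(*3)}{\leq} ne^{\hat\eps d}\cdot\E\big[\max_xq(x)^\xi\big]
\;\overset{(*4)}{\leq}\; ne^{\hat\eps d}\,(3/4)^{\xi d}\;\leq\; n\,e^{-\xi d/30}.
\end{align*}
For $(*1)$, a successful $z$ equals $v$ with probability at least $1/n$, and then the surprisal condition reads $q_K(z)\leq q(z)^\xi$. Step $(*2)$ is Theorem~\ref{thm:lap}, applied with $S$, $v$ and $K$ fixed. For $(*3)$, $z'$ is independent of $v$ given $(K,S^-)$, so $\Pr[z'=v\mid K,S^-,z']=q_K(z')$. For $(*4)$, given $p$ the row $v$ is distributed as $\Ber(p)$ independently of $S^-$, and so
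$$\max_xq(x)\leq\E\Big[\prod_{j=1}^d\max\{p_j,1-p_j\}\;\Big|\;S^-\Big].$$
The right side has expectation $(3/4)^d$, and Jensen's inequality gives $(*4)$.
\end{proof}

\end{document}
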